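\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\be}{{\boldsymbol{\epsilon}}}
\newcommand{\bt}{{\boldsymbol{\tau}}}
\newcommand{\bs}{{\boldsymbol{\sigma}}}
\newcommand{\bo}{{\boldsymbol{\omega}}}
\newcommand{\bd}{{\boldsymbol{\delta}}}
\newcommand{\bp}{{\boldsymbol{\pi}}}
\newcommand{\Cl}{\mathcal{C}_{\mathrm{lift}}}
\newcommand{\Sl}{\mathcal{S}_{\mathrm{lift}}}
\allowdisplaybreaks

\begin{document}

\title{The Capacity Region of Two-Receiver Constant-Dimension Multiplicative Linear Operator Broadcast Channels to Within Three Bits}
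\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A constant-dimension multiplicative linear operator broadcast channel (CMLOBC) delivers to each receiver a random subspace of a transmitted $l$-dimensional subspace of $\F_q^m$. Pang and Honold introduced these channels, studied the degraded ones, and asked which coding techniques are needed beyond superposition coding. We determine the capacity region of every two-receiver CMLOBC, with common and private messages, to within $2.8$ bits in each rate, uniformly in all parameters. If $m\geq2l$ and the packets carry the usual identity headers, we determine it exactly. It is then an explicit polytope, attained without binning, and superposition coding attains at least $4/5$ of every achievable rate triple. Examples show that no larger fraction can be guaranteed, with or without headers. The UV outer bound can be loose for these channels, and our converse uses auxiliary receivers that discard all subspaces of small dimension.
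\end{abstract}

\section{Introduction}

In a network operated with random linear network coding \cite{ho}, a sink collects random linear combinations of the $l$ packets of a generation. What it learns is a subspace of their span, so the network acts as a \emph{linear operator channel} (LOC) on subspaces \cite{kk}. The single-receiver capacity of such channels was studied in \cite{un,yang}, among others.

We write $\mathcal{P}(\F_q^m,s)$ for the set of $s$-dimensional subspaces of $\F_q^m$ and $\binom{m}{s}_q$ for its size. Random variables are set in sans-serif type. Logarithms are to base $q$ unless bits are mentioned. Throughout, $1\leq l<m$ and $d=m-l$.

\begin{defn}[\cite{un,ph}]
Let $\be=(\epsilon_0,\dots,\epsilon_l)$ be a probability vector. The \emph{constant-dimension multiplicative LOC} (CMLOC) with vector $\be$ takes an input $X\in\mathcal{P}(\F_q^m,l)$, draws $s$ with probability $\epsilon_s$, and outputs a uniformly random $s$-dimensional subspace of $X$. Different channel uses are independent.
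\end{defn}

Pang and Honold \cite{ph} considered a sender connected to two receivers by CMLOCs, and called this a CMLOBC. They proved that it is degraded exactly when the two received dimensions are stochastically ordered. They showed over $\operatorname{PG}(2,2)$ that superposition coding can beat time sharing, and they found the capacity region when each receiver gets either all of $X$ or nothing. Their first open problem concerns CMLOBCs beyond the degraded ones, and asks whether techniques such as dirty paper coding help there.

General broadcast theory does not answer this. Superposition coding is optimal if one receiver is more capable or essentially less noisy than the other \cite{ek,nair}, but a CMLOBC need not have a dominant receiver. For related channels with a state known at the receivers, the capacity region is known for layered erasures \cite{ty} and for two deterministic state components \cite{ke}; the case of more components is posed as a problem in \cite{ke}. Marton's inner bound \cite{marton} is not tight in general \cite{hll}. Neither is the UV outer bound \cite{ne}: capacity regions strictly inside it have been found for certain products \cite{ggny} and sums \cite{gln} of channels, by arguments that use the product or sum structure.

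We address two questions. First, what is the capacity region of an arbitrary two-receiver CMLOBC? Section~II defines a polytope from the two dimension distributions. Section~III proves that $d$ times this polytope is the capacity region to within $2.8$ bits, and that it is the exact region if $m\geq2l$ and identity headers are used. Second, how much better than superposition coding can one do? Section~IV shows that, in the exact setting, the worst-case factor is $5/4$ and that a gain first occurs for $l=3$. Without headers the factor is the same up to an additive constant in the rates, again for $m\geq2l$. Section~V lists open problems, and the appendix (Section~VI) contains the proofs.

The main contribution is the converse. The coding scheme combines known ideas: randomized time division \cite{hp}, lifted Gabidulin codes \cite{gab,skk}, and the use of rank-metric codes for unequal protection \cite{sk}. Geng, Nair, Shamai and Wang \cite{gnsw} used randomized time division in the same way to beat superposition coding on binary-input symmetric-output channels, where their inner and outer bounds do not meet. The converse belongs to the auxiliary receiver approach of Gohari and Nair \cite{gn}, although it is proved directly and uses none of their bounds.

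\section{Linear Operator Broadcast Channels}

\subsection{CMLOBCs and Lifted Codes}

A CMLOBC has input $\rv X$ and outputs $\rv Y_1,\rv Y_2$, where $\rv X\to\rv Y_i$ is the CMLOC with vector $\be^{(i)}$. A code of length $n$ maps independent uniform messages $\rv M_0,\rv M_1,\rv M_2$ of rates $R_0,R_1,R_2$ to a sequence of $n$ input subspaces. Receiver $i$ must recover $(\rv M_0,\rv M_i)$. The \emph{capacity region} $\mathcal{C}$ is the closure of the set of triples $\mathbf R=(R_0,R_1,R_2)$ achievable with vanishing average error probability. The setting of \cite{ph} is the section $R_0=0$.

The \emph{lifting} \cite{skk} of a matrix $P\in\F_q^{l\times d}$ is
\[
\Lambda(P)=\{(v,vP):v\in\F_q^l\}\in\mathcal{P}(\F_q^m,l).
\]
It is the span of $l$ packets whose headers form an identity matrix and whose payloads are the rows of $P$. We write $\Cl\subseteq\mathcal{C}$ for the capacity region when all inputs are required to be liftings.

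The subspaces of $\Lambda(P)$ are the sets $\{(v,vP):v\in V\}$ with $V$ a subspace of $\F_q^l$. Hence the output of a CMLOC with input $\Lambda(P)$ can be identified with
\begin{equation}
(\rv V,\;P|_{\rv V}),\label{eq:coherent}
\end{equation}
where $P|_V$ is the restriction of $v\mapsto vP$ to $V$. The subspace $\rv V$ is independent of the input, has dimension $s$ with probability $\epsilon_s$, and is uniform given its dimension.

\subsection{Profiles and the Rate Polytope}

\begin{defn}
The \emph{profile} of a probability vector $\be$ is
\[
A_\be(k)=\sum_{s=0}^{l}\epsilon_s\min\{s,k\},\qquad k=0,\dots,l.
\]
We put $A_i=A_{\be^{(i)}}$. The mean dimension at receiver $i$ is $\rho_i=A_i(l)$.
\end{defn}

Since $A_\be(k)-A_\be(k-1)=\sum_{s\geq k}\epsilon_s$, the profiles are exactly the concave nondecreasing functions $A$ with $A(0)=0$ and $A(1)\leq1$. We write $\be\preceq\be'$ if $A_{\be'}-A_\be$ is nondecreasing. This is the usual stochastic order, which is the degradation order by \cite[Th.~1]{ph}. Its least element is $\bd=(1,0,\dots,0)$.

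\begin{defn}
The \emph{rate polytope} $\mathcal{R}$ consists of all $\mathbf R\geq0$ for which there are weights $\alpha_k,\beta_k\geq0$ $(0\leq k\leq l)$ with $\sum_k(\alpha_k+\beta_k)=1$ and
\begin{subequations}\label{eq:R}
\begin{align}
R_0+R_1&\leq\rho_1-\textstyle\sum_k\beta_kA_1(k),\label{eq:Ra}\\
R_0+R_2&\leq\rho_2-\textstyle\sum_k\alpha_kA_2(k),\label{eq:Rb}\\
R_0+R_1+R_2&\leq\rho_1+\textstyle\sum_k\beta_k\bigl(A_2(k)-A_1(k)\bigr),\label{eq:Rc}\\
R_0+R_1+R_2&\leq\rho_2+\textstyle\sum_k\alpha_k\bigl(A_1(k)-A_2(k)\bigr).\label{eq:Rd}
\end{align}
\end{subequations}
We denote the four right-hand sides by $b_1,\dots,b_4$. They are nonnegative.
\end{defn}

For $\gamma\geq0$, let $[\mathbf R-\gamma]^+$ be the triple with entries $\max\{R_i-\gamma,0\}$.

\section{Capacity Theorem for CMLOBCs}

The converse examines a given code through CMLOCs other than the two real ones.

\begin{defn}
Let $\rv P^n=(\rv P_1,\dots,\rv P_n)$ be random $l\times d$ matrices, jointly distributed with a finite random variable $\rv W$. Let $\rv Z_\be^n$ be the output of the CMLOC with vector $\be$ on input $\Lambda(\rv P_1),\dots,\Lambda(\rv P_n)$, so that $\rv W\to\rv P^n\to\rv Z_\be^n$ is a Markov chain. We call
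\[
h(\be)=\tfrac1nI(\rv P^n;\rv Z_\be^n|\rv W)
\]
an \emph{information function}.
\end{defn}

\begin{lem}\label{lem:basic}
Every information function satisfies $h(\bd)=0$ and has the following properties.

(i) If $A_\be\leq A_{\be'}$ pointwise, then $h(\be)\leq h(\be')$.

(ii) If $\be\preceq\be'$, then $h(\be')-h(\be)\leq d\bigl(A_{\be'}(l)-A_\be(l)\bigr)$.

(iii) If $\be\preceq\be'$, then $h$ is concave on the segment joining $\be$ and $\be'$.
\end{lem}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

Part (i) rests on the symmetry argument behind Han's inequality \cite{han}. Part (iii) is a form of the concavity of the multilinear extension of a submodular function in nonnegative directions \cite{ccpv}. We shall have to average $h$ over two vectors that need not be comparable, and (iii) does not apply to them. The next lemma provides a substitute.

\begin{lem}\label{lem:key}
Let $\be,\bs,\bt$ be probability vectors with $\tau_s\leq\epsilon_s$ for all $s\geq1$. Let $x,y\geq0$ and $z\geq x+y$. If
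\[
xA_\bs+yA_\bt\leq zA_\be
\]
pointwise, then every information function satisfies
\[
xh(\bs)+yh(\bt)\leq zh(\be).
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:key}.\end{proof}

The auxiliary receivers are obtained from the real ones by discarding every subspace whose dimension is below a threshold. The same threshold serves for both.

\begin{lem}\label{lem:trunc}
Let $\lambda_1\geq\nu_2\geq0$ and $\lambda_2\geq\nu_1\geq0$. Let $\Gamma$ be the largest of the numbers
\begin{equation}
\nu_1A_1(k)-\lambda_2A_2(k),\quad\nu_2A_2(k)-\lambda_1A_1(k)\label{eq:Gamma}
\end{equation}
for $0\leq k\leq l$. Then there are probability vectors $\bt^{(i)}\preceq\be^{(i)}$ such that the losses $\Delta_i=\rho_i-A_{\bt^{(i)}}(l)$ satisfy
\begin{equation}
\nu_1\Delta_1+\nu_2\Delta_2=\Gamma,\label{eq:loss}
\end{equation}
and such that, for every information function $h$ and $j=1,2$,
\begin{equation}
\nu_1h(\bt^{(1)})+\nu_2h(\bt^{(2)})\leq(\lambda_j+\nu_j)\,h(\be^{(j)}).\label{eq:cancel}
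\end{equation}
\end{lem}
\begin{proof}See Appendix~\ref{app:trunc}.\end{proof}

The gap in our main theorem is measured by
\[
\kappa=\log\binom{m}{l}_q-ld,\qquad
\eta=\begin{cases}0&\text{if }m\geq2l,\\ \frac1{q-1}&\text{if }m<2l.\end{cases}
\]
We have $q^\kappa<\prod_{i\geq1}(1-q^{-i})^{-1}<3.47$. Thus $\kappa$ amounts to less than $1.8$ bits, and $\eta$ to at most $1$ bit. Both amounts tend to $0$ as $q\to\infty$, uniformly in $m$ and $l$.

\begin{thm}\label{thm:main}
For every two-receiver CMLOBC the following hold.

(i) If $\mathbf R\in\mathcal{C}$, then for some weights $\alpha_k,\beta_k$ the triple $\mathbf R$ satisfies \eqref{eq:R} with each $b_j$ replaced by $db_j+\kappa$. In particular, $[\mathbf R-\kappa]^+\in d\mathcal{R}$.

(ii) $\Cl\subseteq d\mathcal{R}$.

(iii) If $\mathbf R\in d\mathcal{R}$, then $[\mathbf R-\eta]^+\in\Cl$.

\noindent Consequently $\Cl=d\mathcal{R}$ whenever $m\geq2l$.
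\end{thm}
\begin{proof}See Appendices~\ref{app:converse} and~\ref{app:direct}.\end{proof}

The constant $\kappa$ in (i) cannot be lowered, as two noiseless receivers show. The scheme that proves (iii) uses no binning, so we obtain an answer to the question in \cite{ph} about dirty paper coding.

\begin{cor}
For every two-receiver CMLOBC, any achievable triple can be achieved with identity headers and without binning after each rate is lowered by less than $2.8$ bits. If $m\geq2l$, less than $1.8$ bits suffice.
\end{cor}

\begin{rem}
Suppose that $\rv V$ in \eqref{eq:coherent} is instead spanned by a uniformly random set of $s$ unit vectors. Each receiver then gets a random subset of the $l$ packets, with an arbitrary distribution of its size. If $q^d\geq l$, this block erasure broadcast channel also has capacity region $d\mathcal{R}$. The proof is unchanged, except that one uses a random ordering of the standard basis in Appendix~\ref{app:basic} and $[l,k]$ Reed--Solomon codes over $\F_{q^d}$ in Appendix~\ref{app:direct}.
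\end{rem}

\section{The Gain over Superposition Coding}

In this section $m\geq2l$, and the receivers are numbered so that $\rho_1\geq\rho_2$.

\subsection{Sum Capacity and the Factor $5/4$}

By \emph{superposition coding} we mean the usual two-layer scheme, in which one receiver decodes everything. If this is receiver~1, the scheme achieves the triples with
\begin{equation}\label{eq:sup}
\begin{aligned}
R_0+R_2&\leq I(\rv U;\rv Y_2),\\
R_0+R_1+R_2&\leq I(\rv U;\rv Y_2)+I(\rv X;\rv Y_1|\rv U),\\
R_0+R_1+R_2&\leq I(\rv X;\rv Y_1)
\end{aligned}
\end{equation}
for some $p(U,X)$. Let $\mathcal{S}$ be the closed convex hull of these triples and of those obtained with the receivers interchanged. Define $\Sl$ in the same way, with liftings as inputs.

Put
\begin{align*}
D_1&=\max_k\bigl(A_1(k)-A_2(k)\bigr),\\
D_2&=\max_k\bigl(A_2(k)-A_1(k)\bigr),
\end{align*}
and
\begin{equation}
\Sigma=\rho_1+\frac{D_2\,(D_1-\rho_1+\rho_2)}{D_1+D_2}.\label{eq:Sigma}
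\end{equation}
The denominator vanishes only if $\be^{(1)}=\be^{(2)}$, and then we set $\Sigma=\rho_1$.

\begin{thm}\label{thm:sup}
Let $m\geq2l$ and $\rho_1\geq\rho_2$.

(i) The largest total rate in $\Cl$ is $d\Sigma$, and it is attained with $R_0=0$. The largest total rate in $\mathcal{C}$ lies between $d\Sigma$ and $d\Sigma+\kappa$. That in $\mathcal{S}$ is at most $d\rho_1+\kappa$.

(ii) $\Sl=\{\mathbf R\in\Cl:R_0+R_1+R_2\leq d\rho_1\}$. Hence $\Sl=\Cl$ if and only if
\begin{equation}\label{eq:orders}
\begin{aligned}
A_1(k)&\geq A_2(k)&&\text{for all }k,\quad\text{or}\\
\rho_1-A_1(k)&\geq\rho_2-A_2(k)&&\text{for all }k.
\end{aligned}
\end{equation}
This always holds for $l\leq2$.

(iii) $\frac45\Cl\subseteq\Sl$, and $\frac45[\mathbf R-\kappa]^+\in\mathcal{S}$ for all $\mathbf R\in\mathcal{C}$. For each fixed $q$, neither statement holds for all such channels with a constant larger than $\frac45$.
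\end{thm}
\begin{proof}See Appendix~\ref{app:sup}.\end{proof}

The two conditions in \eqref{eq:orders} compare the received dimensions in the increasing concave and the increasing convex order. The link between the optimality of superposition coding and the sum capacity appears for general channels in \cite{nke}. Theorem~\ref{thm:main} allows us to compute that sum capacity.

\subsection{Examples}

\begin{example}\label{ex:small}
Let $l=3$, $\be^{(1)}=(0,\frac34,0,\frac14)$ and $\be^{(2)}=(\frac14,0,\frac34,0)$. The profiles are
\[
A_1=(0,1,\tfrac54,\tfrac32),\qquad A_2=(0,\tfrac34,\tfrac32,\tfrac32).
\]
Thus $\rho_1=\rho_2=\frac32$, $D_1=D_2=\frac14$ and $\Sigma=\frac{13}8$. Superposition coding is strictly suboptimal with headers for all $m\geq6$. It is strictly suboptimal on the unrestricted channel as soon as $d/8>\kappa$, hence for every $q$ when $m\geq18$.

The optimal scheme with headers is easy to describe. Let $K_k$ be the Gabidulin code of dimension $kd$ over $\F_q$ (Appendix~\ref{app:direct}). In half of the generations the sender chooses a coset of $K_1$, and the position within it is meant for receiver~1. In the other half it chooses a coset of $K_2$, and the position is meant for receiver~2. This gives private rates $d/2$ and $3d/4$. The cosets of both halves form a single codeword of rate $3d/8$, which both receivers decode. If the two halves were coded separately, the cosets could carry only $d/4$.
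\end{example}

\begin{rem}
The UV bound \cite{ne} consists of the pairs with $R_1\leq I(\rv U;\rv Y_1)$, $R_2\leq I(\rv U';\rv Y_2)$ and
\begin{align*}
R_1+R_2&\leq I(\rv U;\rv Y_1)+I(\rv X;\rv Y_2|\rv U),\\
R_1+R_2&\leq I(\rv U';\rv Y_2)+I(\rv X;\rv Y_1|\rv U')
\end{align*}
for some $p(U,U',X)$. In Example~\ref{ex:small} take $\rv X=\Lambda(\rv P)$ with $\rv P$ uniform. With probability $\frac23$, independently of $\rv P$, let $(\rv U,\rv U')=(\rv P+K_2,\rv P+K_1)$, and otherwise let $\rv U=\rv U'=\rv P$. By \eqref{eq:g} below, the bound then admits $(\frac23d,d)$. Since $\frac53>\frac{13}8$, it overestimates the sum capacity by at least $d/24$ with headers, and by at least $d/24-\kappa$ without them.
\end{rem}

\begin{example}\label{ex:sharp}
Let $r\geq3$ and $l=1+r(r-1)/2$. Receiver~1 gets dimension $l$ with probability $1/(l-1)$ and dimension $1$ otherwise. Receiver~2 gets dimension $r$ with probability $2/r$ and dimension $0$ otherwise. For $k\geq1$,
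\[
A_1(k)=1+\frac{k-1}{l-1},\qquad A_2(k)=\frac2r\min\{k,r\}.
\]
The difference $A_1-A_2$ is piecewise linear with breakpoints $1$ and $r$. Hence
\[
\rho_1=\rho_2=2,\qquad D_1=D_2=1-\frac2r,\qquad\Sigma=\frac52-\frac1r,
\]
and $\Sigma/\rho_1\to\frac54$ as $r\to\infty$.
\end{example}

\subsection{Time Sharing}

\begin{cor}\label{cor:ts}
Let $m\geq2l$ and $\rho_1>\rho_2>0$. The section $R_0=0$ of $\Cl$ is the time sharing triangle if and only if $A_1(k)/\rho_1\leq A_2(k)/\rho_2$ for all $k$.
\end{cor}
\begin{proof}See Appendix~\ref{app:ts}.\end{proof}

For $l=2$ the condition reads $\epsilon_1^{(1)}\epsilon_2^{(2)}\leq\epsilon_1^{(2)}\epsilon_2^{(1)}$. This is the threshold conjectured in \cite{ph} for $\operatorname{PG}(2,2)$. That conjecture concerns $m=3$ without headers and is not covered by the corollary. The optimality of time sharing for general broadcast channels is studied in \cite{beigi}.

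\section{Conclusion}

Up to $2.8$ bits in each rate, the capacity region of a two-receiver CMLOBC is $m-l$ times a polytope that depends only on the two dimension distributions. With identity headers and $m\geq2l$ there is no gap, and the worst-case loss of superposition coding is one fifth. The following problems are not settled here.
\begin{itemize}
\item Find the bounded correction term for unrestricted inputs when \eqref{eq:orders} fails. Does binning contribute to it?
\item Find the supremum of $\Sigma/\rho_1$ for each fixed $l$.
\item Determine other families of channels with receiver state information for which an analogue of Lemma~\ref{lem:trunc} holds.
\end{itemize}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

For $1\leq t\leq n$, let $\rv B_t=(\rv b_{t1},\dots,\rv b_{tl})$ be a uniformly random ordered basis of $\F_q^l$. The bases are independent of each other and of $(\rv W,\rv P^n)$. For $\mathbf s\in\{0,\dots,l\}^n$ put
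\[
\rv O_{\mathbf s}=(\rv b_{tj}\rv P_t)_{t\leq n,\,j\leq s_t},\qquad
f(\mathbf s)=H(\rv O_{\mathbf s}|\rv B^n,\rv W).
\]
The first $s$ vectors of $\rv B_t$ span a uniform $s$-dimensional subspace. So \eqref{eq:coherent} gives
\begin{equation}
nh(\be)=\E f(\rv N_1,\dots,\rv N_n),\label{eq:hf}
\end{equation}
where the $\rv N_t$ are independent with distribution $\be$. In particular $h(\bd)=0$.

Let $\mathbf e_t$ be the $t$-th unit vector. The increment
\begin{equation}
f(\mathbf s+\mathbf e_t)-f(\mathbf s)=H(\rv b_{t,s_t+1}\rv P_t\,|\,\rv O_{\mathbf s},\rv B^n,\rv W)\label{eq:incr}
\end{equation}
lies in $[0,d]$. It is nonincreasing in $s_u$ for $u\neq t$, because conditioning reduces entropy. It is also nonincreasing in $s_t$, because
\begin{align*}
&H(\rv b_{t,s_t+2}\rv P_t\,|\,\rv O_{\mathbf s+\mathbf e_t},\rv B^n,\rv W)\\
&\qquad\leq H(\rv b_{t,s_t+2}\rv P_t\,|\,\rv O_{\mathbf s},\rv B^n,\rv W)\\
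&\qquad=H(\rv b_{t,s_t+1}\rv P_t\,|\,\rv O_{\mathbf s},\rv B^n,\rv W).
\end{align*}
The equality holds since exchanging two vectors of $\rv B_t$ preserves its distribution.

(i) With the other coordinates fixed, $f$ is concave and nondecreasing in $s_t$. It therefore has the form $c_0+\sum_{k=1}^lc_k\min\{s_t,k\}$ with all $c_k\geq0$, and its mean under $\be$ is $c_0+\sum_kc_kA_\be(k)$. Changing the distributions of $\rv N_1,\dots,\rv N_n$ from $\be$ to $\be'$, one at a time, thus never decreases \eqref{eq:hf}.

(ii) Choose independent pairs $(\rv N_t,\rv N_t')$ with marginals $\be,\be'$ and $\rv N_t\leq\rv N_t'$. The claim follows because \eqref{eq:incr} is at most $d$.

(iii) With the same pairs, replace $\rv N_t$ by $\rv N_t'$ with probability $\theta_t$, independently for each $t$. Let $\phi(\theta_1,\dots,\theta_n)$ be the resulting mean of $f$. It is affine in each variable. For $t\neq u$, the derivative $\partial_t\partial_u\phi$ is the mean of
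\[
f(\rv N_t',\rv N_u')-f(\rv N_t,\rv N_u')-f(\rv N_t',\rv N_u)+f(\rv N_t,\rv N_u),
\]
where the other coordinates are suppressed. This is nonpositive, since \eqref{eq:incr} is nonincreasing in $s_u$. Hence
$nh\bigl((1-\theta)\be+\theta\be'\bigr)=\phi(\theta,\dots,\theta)$
has second derivative $\sum_{t\neq u}\partial_t\partial_u\phi\leq0$.\qed

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}

We have $A_\bt\leq A_\be$, so the case $x=0$ follows from Lemma~\ref{lem:basic}(i) and $h\geq0$. Let $x>0$ and put
\[
B(k)=\frac{zA_\be(k)-yA_\bt(k)}{x}=\sum_{s\geq1}\frac{z\epsilon_s-y\tau_s}{x}\min\{s,k\}.
\]
The coefficient of $\min\{s,k\}$ is at least $\tau_s$, because $z\epsilon_s\geq(x+y)\tau_s$. Thus $B$ is concave and nondecreasing, and $B-A_\bt$ is nondecreasing.

The function $\min\{k,B(k)\}$ is concave and nondecreasing, vanishes at $0$, and is at most $1$ at $k=1$. It is therefore the profile of a probability vector $\bo$. This vector has three properties:
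\begin{itemize}
\item $A_\bs\leq A_\bo$, since $A_\bs(k)\leq k$ and $A_\bs\leq B$;
\item $\bt\preceq\bo$, since $A_\bo-A_\bt$ is the minimum of the nondecreasing functions $k-A_\bt(k)$ and $B(k)-A_\bt(k)$;
\item $xA_\bo+yA_\bt\leq zA_\be$, since $A_\bo\leq B$.
\end{itemize}
Put
\[
\bp=\frac{x\bo+y\bt}{x+y},\qquad\bp'=\frac{(x+y)\bp+(z-x-y)\bd}{z}.
\]
The third property says that $A_{\bp'}\leq A_\be$. Therefore
\begin{align*}
xh(\bs)+yh(\bt)&\leq xh(\bo)+yh(\bt)\\
&\leq(x+y)h(\bp)\leq zh(\bp')\leq zh(\be).
\end{align*}
The first and last steps use Lemma~\ref{lem:basic}(i). The second uses Lemma~\ref{lem:basic}(iii) for $\bt\preceq\bo$, and the third uses it for $\bd\preceq\bp$.\qed

\subsection{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

For real $u\in[0,l]$ and $1\leq s\leq l$ put
\[
w_s=\min\{1,\max\{0,s-u\}\},\qquad\tau_s^{(i)}=w_s\epsilon_s^{(i)},
\]
and assign the remaining probability to $\tau_0^{(i)}$. Then $\bt^{(i)}\preceq\be^{(i)}$. As $u$ runs from $0$ to $l$, the quantity $\nu_1\Delta_1+\nu_2\Delta_2$ moves continuously from $0$ to $\nu_1\rho_1+\nu_2\rho_2$. The number $\Gamma$ lies in this range, so we can fix $u$ such that \eqref{eq:loss} holds.

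Let $L=\nu_1A_{\bt^{(1)}}+\nu_2A_{\bt^{(2)}}$. We claim that
\begin{equation}
L(k)\leq(\lambda_j+\nu_j)A_j(k)\qquad(0\leq k\leq l,\ j=1,2).\label{eq:L}
\end{equation}
Put $a=\max\{1,\lceil u\rceil\}$, so that $w_s=0$ for $s<a$ and $w_s=1$ for $s>a$.

Suppose $k\geq a$. All discarded dimensions are at most $k$, so $A_{\bt^{(i)}}(k)=A_i(k)-\Delta_i$. Hence
\[
L(k)=\nu_1A_1(k)+\nu_2A_2(k)-\Gamma,
\]
and \eqref{eq:L} holds because $\Gamma$ is at least each of the numbers \eqref{eq:Gamma}.

Suppose $k<a$. All retained nonzero dimensions are at least $a$, so $L(k)=\frac kaL(a)$. By concavity, $A_j(k)\geq\frac kaA_j(a)$. Thus \eqref{eq:L} follows from the case $k=a$.

Finally, $\lambda_j+\nu_j\geq\nu_1+\nu_2$. We obtain \eqref{eq:cancel} from \eqref{eq:L} and Lemma~\ref{lem:key}, applied with $\be=\be^{(j)}$, $\bt=\bt^{(j)}$, $\bs=\bt^{(3-j)}$ and $(x,y,z)=(\nu_{3-j},\nu_j,\lambda_j+\nu_j)$.\qed

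\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}\label{app:converse}

Consider codes of rates $\mathbf R$ whose error probability tends to $0$. Let $\rv X^n$ be the transmitted codeword.

\emph{Step 1: Reduction to liftings.} Given the messages, choose $\rv J_t$ uniformly among the matrices $J\in\operatorname{GL}(m,q)$ for which $\rv X_tJ$ is a lifting. Do this independently for each $t$ and independently of the channel. Define $\rv P_t$ by $\rv X_t\rv J_t=\Lambda(\rv P_t)$.

The group acts transitively on $\mathcal{P}(\F_q^m,l)$, and there are $q^{ld}$ liftings. So the admissible matrices form a fraction $q^{-\kappa}$ of the group, whatever $\rv X_t$ is. Since $H(\rv J^n)\leq n\log|\operatorname{GL}(m,q)|$, it follows that
\begin{equation}
I(\rv M_0,\rv M_1,\rv M_2;\rv J^n)\leq n\kappa.\label{eq:genie}
\end{equation}
If the code uses only liftings, we take every $\rv J_t$ to be the identity instead. Then \eqref{eq:genie} and everything below hold with $0$ in place of $\kappa$, which will prove (ii).

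Send $\rv X^n$ through the CMLOC with any vector $\be$, and multiply the $t$-th output by $\rv J_t$. The result $\rv Z_\be^n$ is distributed as the output on input $\Lambda(\rv P_1),\dots,\Lambda(\rv P_n)$, and
\[
(\rv M_0,\rv M_1,\rv M_2,\rv J^n)\to\rv P^n\to\rv Z_\be^n
\]
is a Markov chain. Write $\rv Z_i^n$ for the case $\be=\be^{(i)}$. The observation of receiver $i$ is a function of $(\rv J^n,\rv Z_i^n)$.

Put $\rv W=(\rv M_0,\rv J^n)$. Let $h_0,h_1,h_2$ be the information functions of $\rv P^n$ with conditioning variables $\rv W$, $(\rv W,\rv M_1)$ and $(\rv W,\rv M_2)$, respectively. The Markov chain gives
\begin{equation}
I(\rv M_i;\rv Z_\be^n|\rv W)=n\bigl(h_0(\be)-h_i(\be)\bigr),\quad i=1,2.\label{eq:diff}
\end{equation}
Moreover,
\begin{align*}
I(\rv M_1;\rv Z_\be^n|\rv W)&\leq I(\rv M_1;\rv M_2|\rv W)+I(\rv M_1;\rv Z_\be^n|\rv W,\rv M_2)\\
&\leq I(\rv M_1;\rv M_2|\rv W)+nh_2(\be).
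\end{align*}
Hence, for every $\be$,
\begin{equation}
h_0(\be)\leq h_1(\be)+h_2(\be)+\tfrac1nI(\rv M_1;\rv M_2|\rv W).\label{eq:subadd}
\end{equation}

\emph{Step 2: Four rate inequalities.} Fix $\mu_1,\mu_2,\nu_1,\nu_2\geq0$ with sum $1$, and put $\lambda_1=\mu_1+\nu_2$ and $\lambda_2=\mu_2+\nu_1$. Take $\Gamma$, $\bt^{(i)}$ and $\Delta_i$ from Lemma~\ref{lem:trunc}. Let $\kappa_i=\frac1nI(\rv M_0,\rv M_i;\rv J^n)$, so that $\kappa_i\leq\kappa$.

By Fano's inequality,
\begin{align*}
n(R_0+R_i)&\leq I(\rv M_0,\rv M_i;\rv J^n,\rv Z_i^n)+o(n)\\
&=n\kappa_i+I(\rv P^n;\rv Z_i^n|\rv J^n)-nh_i(\be^{(i)})+o(n).
\end{align*}
Lemma~\ref{lem:basic}(ii), applied to $\bd\preceq\be^{(i)}$, bounds the remaining mutual information by $nd\rho_i$. Thus
\begin{equation}
R_0+R_i\leq\kappa_i+d\rho_i-h_i(\be^{(i)})+o(1).\label{eq:F1}
\end{equation}

Fano's inequality and \eqref{eq:diff} also give
\[
R_i\leq\tfrac1nI(\rv M_i;\rv J^n|\rv M_0)+h_0(\be^{(i)})-h_i(\be^{(i)})+o(1).
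\]
By Lemma~\ref{lem:basic}(ii), $h_0(\be^{(i)})\leq d\Delta_i+h_0(\bt^{(i)})$, and we bound $h_0(\bt^{(i)})$ by \eqref{eq:subadd}. The messages are independent, so \eqref{eq:genie} yields
\begin{align*}
&I(\rv M_i;\rv J^n|\rv M_0)+I(\rv M_1;\rv M_2|\rv M_0,\rv J^n)\\
&\qquad=I(\rv M_i;\rv J^n|\rv M_0,\rv M_{3-i})\leq n(\kappa-\kappa_{3-i}).
\end{align*}
Altogether,
\begin{align}
R_i\leq{}&\kappa-\kappa_{3-i}+d\Delta_i\nonumber\\
&+h_1(\bt^{(i)})+h_2(\bt^{(i)})-h_i(\be^{(i)})+o(1).\label{eq:F2}
\end{align}

\emph{Step 3: Cancellation.} Multiply \eqref{eq:F1} by $\lambda_i$ and \eqref{eq:F2} by $\nu_i$, and add the four inequalities. For $j=1,2$, the terms involving $h_j$ sum to
\[
\nu_1h_j(\bt^{(1)})+\nu_2h_j(\bt^{(2)})-(\lambda_j+\nu_j)h_j(\be^{(j)}),
\]
which is nonpositive by \eqref{eq:cancel}. The terms involving $\kappa,\kappa_1,\kappa_2$ sum to
\[
\mu_1\kappa_1+\mu_2\kappa_2+(\nu_1+\nu_2)\kappa\leq\kappa.
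\]
Using \eqref{eq:loss} and letting $n\to\infty$, we obtain
\begin{align}
&\mu_1(R_0+R_1)+\mu_2(R_0+R_2)\nonumber\\
&\quad+(\nu_1+\nu_2)(R_0+R_1+R_2)\nonumber\\
&\qquad\leq d(\lambda_1\rho_1+\lambda_2\rho_2+\Gamma)+\kappa.\label{eq:weighted}
\end{align}
This inequality passes to the closure $\mathcal{C}$.

\emph{Step 4: Choice of the weights.} By \eqref{eq:R},
\begin{align*}
&\mu_1b_1+\mu_2b_2+\nu_2b_3+\nu_1b_4\\
&\quad=\lambda_1\rho_1+\lambda_2\rho_2+\textstyle\sum_k\alpha_k\bigl(\nu_1A_1(k)-\lambda_2A_2(k)\bigr)\\
&\qquad+\textstyle\sum_k\beta_k\bigl(\nu_2A_2(k)-\lambda_1A_1(k)\bigr).
\end{align*}
The maximum of this expression over $(\alpha,\beta)$ is $\lambda_1\rho_1+\lambda_2\rho_2+\Gamma$.

Consider the four slacks, namely $db_j+\kappa$ minus the $j$-th left-hand side of \eqref{eq:R}. They are affine functions on the simplex of weights $(\alpha,\beta)$. By \eqref{eq:weighted}, every convex combination of them has a nonnegative maximum. The minimax theorem gives one choice of $(\alpha,\beta)$ for which all four are nonnegative.

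Finally, a sum of entries of $[\mathbf R-\kappa]^+$ is either $0$ or smaller by at least $\kappa$ than the corresponding sum for $\mathbf R$. Since all $b_j\geq0$, we conclude that $[\mathbf R-\kappa]^+\in d\mathcal{R}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}(iii)}\label{app:direct}

We use the special case without binning of Marton's inner bound with a common message \cite[Th.~8.4]{ek}. It states that if $\rv X$ is a function of $(\rv U_0,\rv U_1,\rv U_2)$ and $I(\rv U_1;\rv U_2|\rv U_0)=0$, then the capacity region contains every $\mathbf R\geq0$ with
\begin{equation}\label{eq:marton}
\begin{aligned}
R_0+R_1&\leq I(\rv U_0,\rv U_1;\rv Y_1),\\
R_0+R_2&\leq I(\rv U_0,\rv U_2;\rv Y_2),\\
R_0+R_1+R_2&\leq I(\rv U_0,\rv U_1;\rv Y_1)+I(\rv U_2;\rv Y_2|\rv U_0),\\
R_0+R_1+R_2&\leq I(\rv U_0,\rv U_2;\rv Y_2)+I(\rv U_1;\rv Y_1|\rv U_0).
\end{aligned}
\end{equation}
In this case the fifth inequality of that theorem is the sum of the first two.

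For a linear space $K\subseteq\F_q^{l\times d}$ write $K|_V=\{P|_V:P\in K\}$. For each $0\leq k\leq l$ we construct a possibly random space $\rv K_k$ such that every $V\in\mathcal{P}(\F_q^l,s)$ satisfies
\begin{equation}
d\min\{s,k\}-\eta\leq\E\dim\rv K_k|_V\leq d\min\{s,k\}.\label{eq:K}
\end{equation}

Suppose $d\geq l$. Identify $\F_q^d$ with the field $\F_{q^d}$, and $\F_q^l$ with a subspace of it. Let $K_k$ be the Gabidulin code \cite{gab}, consisting of the maps $v\mapsto\sum_{0\leq j<k}c_jv^{q^j}$ with $c_j\in\F_{q^d}$. A nonzero polynomial of this form has fewer than $q^k$ roots, so $\dim K_k|_V=kd$ for $s\geq k$. For $s<k$, the subcode $K_s$ already gives the largest possible dimension $sd$. Thus \eqref{eq:K} holds with $\eta=0$.

Suppose $d<l$. Let $\rv K_k$ be spanned by $kd$ independent uniform matrices. Then $\dim\rv K_k|_V$ is the rank of a uniform $kd\times sd$ matrix. If a uniform $a\times b$ matrix with $a\leq b$ has rank $a-\xi$, counting the nonzero vectors in its left kernel gives
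\[
(q-1)\E\xi\leq\E(q^\xi-1)=(q^a-1)q^{-b}<1.
\]
Transposing if necessary, we obtain \eqref{eq:K} with $\eta=1/(q-1)$.

Now let $\rv P$ be uniform on $\F_q^{l\times d}$ and independent of the $\rv K_k$, and let $\rv X=\Lambda(\rv P)$. Then $I(\rv X;\rv Y_i)=d\rho_i$. Given the coset $\rv P+\rv K_k$, which determines $\rv K_k$, the restriction $\rv P|_V$ is uniform on a coset of $\rv K_k|_V$. By \eqref{eq:coherent} and \eqref{eq:K}, the numbers $g_i(k)=I(\rv X;\rv Y_i|\rv P+\rv K_k)$ therefore satisfy
\begin{equation}
dA_i(k)-\eta\leq g_i(k)\leq dA_i(k).\label{eq:g}
\end{equation}

Let $\mathbf R\in d\mathcal{R}$, with weights $(\alpha,\beta)$. Let $\rv Q$ be an independent variable that equals $(1,k)$ with probability $\alpha_k$ and $(2,k)$ with probability $\beta_k$. When $\rv Q=(i,k)$, set
\[
\rv U_0=(\rv Q,\rv P+\rv K_k),\qquad\rv U_i=\rv P,\qquad\rv U_{3-i}=0.
\]
Given $\rv U_0$, one of $\rv U_1,\rv U_2$ is constant, so $I(\rv U_1;\rv U_2|\rv U_0)=0$. Furthermore,
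\begin{align*}
I(\rv U_0,\rv U_1;\rv Y_1)&=d\rho_1-\textstyle\sum_k\beta_kg_1(k),\\
I(\rv U_0,\rv U_2;\rv Y_2)&=d\rho_2-\textstyle\sum_k\alpha_kg_2(k),\\
I(\rv U_1;\rv Y_1|\rv U_0)&=\textstyle\sum_k\alpha_kg_1(k),\\
I(\rv U_2;\rv Y_2|\rv U_0)&=\textstyle\sum_k\beta_kg_2(k).
\end{align*}
By \eqref{eq:g}, the $j$-th right-hand side of \eqref{eq:marton} is at least $db_j-\eta$. It is also nonnegative. Hence $[\mathbf R-\eta]^+$ satisfies \eqref{eq:marton}, and all inputs used are liftings.\qed

\subsection{Proof of Theorem~\ref{thm:sup}}\label{app:sup}

(i) For any weights,
\[
b_1+b_2-b_3=\rho_2-\textstyle\sum_k(\alpha_k+\beta_k)A_2(k)\geq0.
\]
So the largest total rate allowed by \eqref{eq:R} is $\min\{b_3,b_4\}$, and it is attained with $R_0=0$. For a given $\theta=\sum_k\alpha_k$, it is best to concentrate $\alpha$ on a maximizer of $A_1-A_2$ and $\beta$ on a maximizer of $A_2-A_1$. The largest total rate in $\mathcal{R}$ is therefore
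\begin{equation}
\max_{0\leq\theta\leq1}\min\{\rho_1+(1-\theta)D_2,\ \rho_2+\theta D_1\}.\label{eq:maxmin}
\end{equation}
If $D_1+D_2=0$, this equals $\rho_1$. Otherwise the two lines cross at $\theta=(\rho_1-\rho_2+D_2)/(D_1+D_2)$. This lies in $[0,1]$, because $D_2\geq0$ and $D_1\geq\rho_1-\rho_2\geq0$. Their common value there is \eqref{eq:Sigma}.

The claims on $\Cl$ and $\mathcal{C}$ now follow from Theorem~\ref{thm:main}. The total rate in $\mathcal{S}$ is at most the larger single-receiver capacity. By Theorem~\ref{thm:main}(i), this is at most $d\rho_1+\kappa$.

(ii) Every point of $\Sl$ lies in $\Cl$. Its total rate is at most $d\rho_1$, since $I(\rv X;\rv Y_i)\leq d\rho_i$ for lifted inputs.

Conversely, let $\mathbf R\in d\mathcal{R}$ have weights $(\alpha,\beta)$ and total rate at most $d\rho_1$. Move all the weight of $\beta$ to $\alpha_0$. This leaves $b_2$ and $b_4$ unchanged. Let $\rv U$ be the variable $\rv U_0$ of Appendix~\ref{app:direct} for the new weights. The right-hand sides of \eqref{eq:sup} are then $db_2$, $db_4$ and $d\rho_1$, so $\mathbf R\in\Sl$.

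It follows that $\Sl=\Cl$ if and only if $\Sigma=\rho_1$. By \eqref{eq:Sigma} this means $D_2=0$ or $D_1=\rho_1-\rho_2$, which is \eqref{eq:orders}. For both conditions to fail, $A_1-A_2$ must take a value below $0$ and a value above $\rho_1-\rho_2$. This needs two indices strictly between $0$ and $l$, hence $l\geq3$.

(iii) Let $D_1$ be attained at $k$ and $D_2$ at $k'$. Then
\[
D_1+D_2=\bigl(A_1(k)-A_1(k')\bigr)+\bigl(A_2(k')-A_2(k)\bigr).
\]
Profiles are nondecreasing, so one bracket is nonpositive and the other is at most $\rho_1$. Thus $D_1+D_2\leq\rho_1$. For every $\theta\in[0,1]$,
\[
\min\{(1-\theta)D_2,\theta D_1\}\leq\sqrt{\theta(1-\theta)D_1D_2}\leq\frac{D_1+D_2}4.
\]
Now \eqref{eq:maxmin} gives $\Sigma\leq\frac54\rho_1$, and (ii) gives $\frac45\Cl\subseteq\Sl$. The statement on $\mathcal{C}$ follows from Theorem~\ref{thm:main}(i) and $\Sl\subseteq\mathcal{S}$.

For sharpness take Example~\ref{ex:sharp} with $m=2l$, so that $d=l$. By (i), some $\mathbf R\in\Cl$ with $R_0=0$ has total rate $(\frac52-\frac1r)d$, while all total rates in $\mathcal{S}$ are at most $2d+\kappa$. If either statement holds with a constant $c$ in place of $\frac45$, then
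\[
c\,\bigl((\tfrac52-\tfrac1r)d-2\kappa\bigr)\leq2d+\kappa.
\]
As $r\to\infty$, $d$ tends to infinity and $\kappa$ stays bounded. Hence $c\leq\frac45$.\qed

\subsection{Proof of Corollary~\ref{cor:ts}}\label{app:ts}

By Theorem~\ref{thm:main} we may work with $\mathcal{R}$. Let $R_0=0$. Adding $1/\rho_1$ times \eqref{eq:Rd} and $1/\rho_2-1/\rho_1$ times \eqref{eq:Rb} gives
\[
\frac{R_1}{\rho_1}+\frac{R_2}{\rho_2}\leq1+\sum_k\alpha_k\Bigl(\frac{A_1(k)}{\rho_1}-\frac{A_2(k)}{\rho_2}\Bigr).
\]
So the condition is sufficient.

If it fails at $k$, take $\alpha_k=\theta$ and $\alpha_0=1-\theta$. Since $\rho_1>\rho_2$, the triple $\bigl(0,\theta A_1(k),\rho_2-\theta A_2(k)\bigr)$ satisfies \eqref{eq:R} for small $\theta>0$. It lies above the time sharing line.\qed

\end{document}
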